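# Model selection for Poisson processes: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Birgé's model selection theorem for the mean measure of a Poisson process, in its full generality. The estimator minimizes a weighted sum of pairwise comparisons between lattice points of the models. Keeping one term of this sum bounds the loss, and taking its expectation bounds the risk. The only probabilistic tool is the formula for the mean of a product over the points of the process. No concentration inequality, decomposition into shells or metric entropy is needed. The argument gives an exponential moment of the loss with explicit constants, and it also applies to nonlinear models.

## 1. Introduction

This paper is concerned with Theorem 1 of Birgé [7], a risk bound for estimating the mean measure $\mu$ of a Poisson process from a countable collection of linear models. The strength of that result is that it asks nothing of $\mu$ beyond finiteness, and nothing of the models beyond finite dimension. Its proof goes through the general theory of T-estimators. We show that another estimator satisfies the same bound for much simpler reasons. Like the original one, it is a theoretical device rather than a practical algorithm. We first fix the framework.

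### 1.1. The observation and the loss function

Let $\mu$ be a finite positive measure on a measurable space $\mathcal X$. A Poisson process $\boldsymbol X=\{X_1,\dots,X_N\}$ with mean measure $\mu$ is obtained by drawing a Poisson variable $N$ with mean $\mu(\mathcal X)$, then $N$ independent points from $\mu/\mu(\mathcal X)$. For a bounded measurable $\phi\ge0$, conditioning on $N$ gives

$$
\mathbb E_\mu\left[\prod_{i=1}^N\phi(X_i)\right]=e^{-\mu(\mathcal X)}\sum_{n\ge0}\frac1{n!}\left(\int\phi\,d\mu\right)^n=\exp\left[\int(\phi-1)\,d\mu\right].\tag{1.1}
$$

Losses are powers of the Hellinger type distance $H$ between finite measures, defined by

$$
H^2(\mu,\nu)=\frac12\int\left(\sqrt{d\mu}-\sqrt{d\nu}\right)^2 .
$$

We fix a positive reference measure $\lambda$ on $\mathcal X$, and write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and scalar product of $\mathbb L_2(\lambda)$. The unknown measure is written $\mu=s\cdot\lambda+\mu^\perp$, where $s\ge0$ is integrable and $\mu^\perp$ is orthogonal to $\lambda$.

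### 1.2. The model selection theorem

The models serve to approximate $\sqrt s$ and need not contain it.

**Theorem 1.** *Let $\{\overline S_m,\ m\in\mathcal M\}$ be an at most countable family of linear subspaces of $\mathbb L_2(\lambda)$, of finite dimensions $\overline D_m\ge1$. Let the weights $\Delta_m\ge0$ satisfy $\sum_m e^{-\Delta_m}\le\Sigma<+\infty$. There is an estimator $\hat\mu=\hat s(\boldsymbol X)\cdot\lambda$ with the following properties. For every finite $\mu=s\cdot\lambda+\mu^\perp$, setting $d_m=\inf_{t\in\overline S_m}\|\sqrt s-t\|$ and*

$$
A=17\mu^\perp(\mathcal X)+\inf_{m\in\mathcal M}\left\{17d_m^2+86\overline D_m+16\Delta_m\right\},
$$

*we have*

$$
\mathbb E_\mu\left[\exp\left(\frac{H^2(\mu,\hat\mu)-A}{16}\right)\right]\le2\Sigma.\tag{1.2}
$$

*Consequently, for all $q\ge1$ and with $C(q)$ depending only on $q$,*

$$
\mathbb E_\mu\left[H^q(\mu,\hat\mu)\right]\le C(q)[1+\Sigma]\left[\sqrt{\mu^\perp(\mathcal X)}+\inf_{m\in\mathcal M}\left\{d_m+\sqrt{\overline D_m\vee\Delta_m}\right\}\right]^q.\tag{1.3}
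$$

Inequality (1.3) is Theorem 1 of [7]. The convention $\overline D_m\ge1$ is implicit there; see the remark in Section 2.3. By Jensen's inequality, (1.2) also gives the explicit bound $\mathbb E_\mu[H^2(\mu,\hat\mu)]\le A+16\log(2\Sigma)$.

### 1.3. Earlier proofs and related ideas, a brief review

The proof in [7] has three stages. It first constructs tests between balls of mean measures. It then applies Theorem 5 of Birgé [6], with a modified existence argument, to turn these tests into an estimator. Finally, Propositions 8 and 12 of [6] convert each linear space into a net of nonnegative functions having few points in every ball.

Baraud [2] obtained bounds of this type from a different test, using a Bernstein type inequality and a uniform control of a normalized process over pairs of nets. Sart [13] treated covariates by combining a test inspired by [2] with the theory of [6]. All these proofs descend from Le Cam [11]. A recent concise account of the method for a single density model, with its union bound over shells, is in Appendix C of Compton et al. [9]. Penalized likelihood admits short proofs, as in Barron and Cover [5] or, for Poisson processes, Nembé [12]. These involve a Kullback–Leibler approximation term, which may be infinite in our setting.

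Several of our ingredients are borrowed.

- The product in (2.2) below is the one in Birgé's test ([7], Theorem 5, with $\xi=1/3$). We bound its mean by completing a square, as do Lemma 8 of [7] and the variational formula in Proposition 1 of [2].
- Integrating pairwise comparisons against a prior appears in Audibert and Catoni [1], Baraud [3], Khribch and Alquier [10], and Baraud and Romon [4], where it defines randomized estimators or posterior distributions. The last paper includes Poisson processes and also avoids concentration inequalities.
- Estimation by minimizing the evidence against a candidate is studied in general by Wang and Ramdas [14].
- Discounting candidates by their distance, instead of counting them, is used for likelihood methods by Zhang [15] and by Brinda and Klusowski [8].

The simplification comes from two further points. First, our criterion $R$ satisfies the deterministic inequality $R(f)R(g)\ge\exp[\|f-g\|^2/8]$. This is a multiplicative analogue of the basic property of the criterion of [6]. But $R$ is a sum, so its mean is bounded term by term, and this replaces the second stage above. Second, our comparisons apply to functions of arbitrary sign. We can therefore use plain lattices, over which the relevant sum factorizes, and this replaces the third stage.

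### 1.4. Plan of the paper

Section 2 defines the estimator and proves Theorem 1 from two inequalities, which are checked in Section 4. Together with (1.1), this is the entire proof. Section 3 extends the result to the nonlinear models of [7].

## 2. An estimator based on sums of comparisons

### 2.1. Notations

We set $v=\sqrt s$. For $f\in\mathbb L_2(\lambda)$, with positive and negative parts $f_+$ and $f_-$, let

$$
b(f)=\|v-f\|^2+\mu^\perp(\mathcal X).
$$

The function $f$ stands for the candidate measure $f_+^2\cdot\lambda$. Since $(v-f)^2=(v-f_+)^2+2vf_-+f_-^2$ and $v\ge0$,

$$
2H^2(\mu,f_+^2\cdot\lambda)=b(f_+)\le b(f)-\|f_-\|^2.\tag{2.1}
$$

Each candidate is identified with a fixed real-valued measurable version, chosen arbitrarily.

### 2.2. Definition and properties of the estimator

For $f,g\in\mathbb L_2(\lambda)$, we measure the evidence against $f$ provided by $g$ by

$$
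L(f,g)=\exp\left[\|f_-\|^2+\frac13\langle f_+,f_+-g_+\rangle\right]\prod_{i=1}^N\frac{f_++2g_+}{2f_++g_+}(X_i),\tag{2.2}
$$

with $0/0=1$. Of two distant candidates, at least one always faces strong evidence, while a good candidate faces little on average. This is the content of the next result, proved in Section 4.

**Proposition 1.** *For all $f,g\in\mathbb L_2(\lambda)$,*

$$
L(f,g)L(g,f)\ge\exp\left[\|f-g\|^2/4\right]\tag{2.3}
$$

*and*

$$
\mathbb E_\mu[L(f,g)]\le\exp[b(f)].\tag{2.4}
$$

Let $T$ be a nonempty, at most countable subset of $\mathbb L_2(\lambda)$, and let $w:T\to(0,+\infty)$ satisfy

$$
\sum_{g\in T}w(g)\,e^{-\|f-g\|^2/16}\le K<+\infty\qquad\text{for all }f\in T.\tag{2.5}
$$

The total mass of $w$ may be infinite. Our criterion is

$$
R(f)=\frac1{w(f)}\sum_{g\in T}w(g)\,e^{-\|f-g\|^2/16}\,L(f,g),\qquad f\in T.
$$

Let $\hat f$ be the first element, in a fixed enumeration of $T$, such that $R(\hat f)\le4\inf_TR$. It exists because $R(f)\ge L(f,f)\ge1$, and it is measurable because $T$ is countable. We set $\hat\mu=\hat f_+^2\cdot\lambda$.

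**Theorem 2.** *Under (2.5), for every $\mu$ and every $f\in T$,*

$$
\mathbb E_\mu\left[e^{H^2(\mu,\hat\mu)/16}\right]\le\frac{2K}{w(f)}\,e^{17b(f)/16}.\tag{2.6}
$$

*Proof.* Keep only the term of index $g$ in $R(f)$ and the term of index $f$ in $R(g)$. The weights cancel, and (2.3) gives

$$
R(f)R(g)\ge e^{-\|f-g\|^2/8}L(f,g)L(g,f)\ge e^{\|f-g\|^2/8}\qquad\text{for all }f,g\in T.
$$

Taking $g=\hat f$, we get $e^{\|f-\hat f\|^2/16}\le2R(f)$. By (2.1),

$$
H^2(\mu,\hat\mu)\le b(\hat f)/2\le b(f)+\|f-\hat f\|^2,
$$

so that $e^{H^2(\mu,\hat\mu)/16}\le2e^{b(f)/16}R(f)$. Finally, $\mathbb E_\mu[R(f)]\le Ke^{b(f)}/w(f)$ by (2.4) and (2.5). □

### 2.3. Linear models: proof of Theorem 1

Choose an orthonormal basis $(\varphi_j)$ of $\overline S_m$, and let $T_m$ be the lattice of all $g=4\sum_jk_j\varphi_j$ with $k_j\in\mathbb Z$. Given $f\in\mathbb L_2(\lambda)$, put $x_j=\langle f,\varphi_j\rangle/4$. Bessel's inequality gives $\|f-g\|^2/16\ge\sum_j(x_j-k_j)^2$, hence

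$$
\sum_{g\in T_m}e^{-\|f-g\|^2/16}\le\prod_{j=1}^{\overline D_m}\sum_{k\in\mathbb Z}e^{-(x_j-k)^2}\le\left(2\sum_{k\ge0}e^{-k^2}\right)^{\overline D_m}\le3^{\overline D_m}.
$$

Therefore (2.5) holds with

$$
T=\bigcup_{m\in\mathcal M}T_m,\qquad w(g)=\sum_{\{m\,|\,g\in T_m\}}3^{-\overline D_m}e^{-\Delta_m},\qquad K=\Sigma.
$$

Let $\hat\mu$ be the corresponding estimator, and fix $m$. Rounding the coordinates of the projection of $v$ onto $\overline S_m$ to the nearest multiples of 4 produces $f\in T_m$ with

$$
b(f)\le\mu^\perp(\mathcal X)+d_m^2+4\overline D_m\qquad\text{and}\qquad1/w(f)\le3^{\overline D_m}e^{\Delta_m}.
$$

Insert these bounds in (2.6), use $68+16\log3<86$ and take the infimum over $m$. This proves (1.2).

To get (1.3), let $Y=H^2(\mu,\hat\mu)-A$ and $c_q=\sup_{y\ge0}y^{q/2}e^{-y/16}$. Then $Y_+^{q/2}\le c_qe^{Y/16}$, so

$$
\mathbb E_\mu[H^q(\mu,\hat\mu)]\le2^{q/2}\left(A^{q/2}+\mathbb E_\mu\left[Y_+^{q/2}\right]\right)\le2^{q/2}\left(A^{q/2}+2c_q\Sigma\right).\tag{2.7}
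$$

The conclusion follows, since $A$ is at least 1 and at most 102 times the square of the last bracket in (1.3). □

**Remark.** If the model $\{0\}$ is allowed, the same proof gives (1.2) unchanged, and (1.3) with $\overline D_m\vee\Delta_m\vee1$ in place of $\overline D_m\vee\Delta_m$. The proof in [7] also requires positive dimensions, since its condition (3.2) imposes $9\overline D_m\ge1/2$. Some such convention is necessary. Let $\mathcal X$ be one point of unit mass, and take the models $\{0\}$ and $\mathbb R$ with zero weights. Then (1.3) would bound the risk by $3C(q)(s\wedge1)^{q/2}$. Large values of $s$ force $\hat s>0$ on some event $\{N=n\}$. The risk is then at least of order $s^n$ as $s\to0$, a contradiction for $q>2n$.

## 3. An application to nonlinear models

The results of [7] on neural nets and on estimator selection use *D-models* instead of linear spaces. These are nonempty sets $S_m$ of intensities such that every open $H$-ball of radius $x\eta_m$, $x\ge2$, contains at most $B'\exp[D_mx^2]$ points of $S_m$. Here an intensity $t$ is identified with the measure $t\cdot\lambda$. Theorem 3 of [7] gives a risk bound for T-estimators built on such models. We make no claim about T-estimators, but our estimator satisfies the same bound under the same assumptions.

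**Corollary 1.** *Let $\{S_m,\ m\in\mathcal M\}$ be an at most countable family of D-models with $D_m\ge1/2$, $\eta_m^2\ge84D_m/5$ and $\sum_me^{-\eta_m^2/84}=\Sigma<+\infty$. There is an estimator $\hat\mu$ with values in $\bigcup_mS_m$ such that, for all $\mu$ and $q\ge1$,*

$$
\mathbb E_\mu[H^q(\mu,\hat\mu)]\le C(q)[1+B'\Sigma]\inf_{m\in\mathcal M}\left\{H(s,S_m)+\eta_m+\sqrt{\mu^\perp(\mathcal X)}\right\}^q.
$$

*Proof.* Let $t$ be an intensity, and let $n(z)$ be the number of $u\in S_m$ with $H^2(t,u)<8z$. The choice $x^2=4+8z/\eta_m^2$ gives $n(z)\le B'\exp[(20\eta_m^2+40z)/84]$. Hence

$$
\sum_{u\in S_m}e^{-\|\sqrt t-\sqrt u\|^2/16}=\int_0^\infty n(z)e^{-z}\,dz\le2B'e^{20\eta_m^2/84}.
$$

Thus (2.5) holds with $K=2B'\Sigma$ when $T$ is the set of square roots of elements of $\bigcup_mS_m$ and $w(\sqrt u)=\sum_{\{m\,|\,u\in S_m\}}e^{-\eta_m^2/4}$. Theorem 2 then gives (1.2) with $2B'\Sigma$ in place of $\Sigma$ and

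$$
A=17\mu^\perp(\mathcal X)+\inf_{m\in\mathcal M}\left\{34H^2(s,S_m)+4\eta_m^2\right\}\ge1.
$$

We conclude as in (2.7). □

## 4. Comparing two candidates: proof of Proposition 1

### 4.1. The deterministic bound

In $L(f,g)L(g,f)$ the two products over the points of $\boldsymbol X$ cancel. Since $\langle f_-,g_-\rangle\ge0$,

$$
\begin{aligned}
\log[L(f,g)L(g,f)]&=\tfrac13\|f_+-g_+\|^2+\|f_-\|^2+\|g_-\|^2\\
&\ge\tfrac13\|f_+-g_+\|^2+\|f_--g_-\|^2\ \ge\ \tfrac14\|f-g\|^2.
\end{aligned}
$$

The last step uses $a^2/3+c^2-(a-c)^2/4=(a+3c)^2/12\ge0$. This proves (2.3).

### 4.2. The bound in expectation

Let $\phi=(f_++2g_+)/(2f_++g_+)$, which takes its values in $[1/2,2]$, and let $u=(2f_++g_+)/3$. Where $u>0$, we have $\phi-1=1-f_+/u$ and $v^2/u\ge2v-u$. Therefore

$$
(\phi-1)v^2\le v^2-2f_+v+f_+u=(v-f_+)^2-\tfrac13f_+(f_+-g_+).
$$

Where $u=0$, this inequality reads $0\le v^2$ and still holds. Integrating it with respect to $\lambda$, and integrating $\phi-1\le1$ with respect to $\mu^\perp$, we obtain

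$$
\int(\phi-1)\,d\mu\le b(f_+)-\tfrac13\langle f_+,f_+-g_+\rangle.
$$

By (1.1) and (2.1), $\log\mathbb E_\mu[L(f,g)]\le\|f_-\|^2+b(f_+)\le b(f)$, which is (2.4). □
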